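# A SHORT CONVERGENCE PROOF FOR INERTIAL SUBGRADIENT EXTRAGRADIENT ALGORITHMS WITH FIXED POINT CONSTRAINTS AND CORRECTED STEP-SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit Ceng's two strong convergence theorems for a pseudomonotone equilibrium problem with fixed point constraints in a Hilbert space. A one-dimensional example shows that both are false with the step-size formula as printed. We prove both conclusions for every step-size sequence having the two properties that the original proof attributes to this formula, with no other additional assumption. If the Lipschitz-type condition holds on the whole space, any sufficiently small step-sizes bounded away from zero may be used. One short argument covers both algorithms. It examines only the indices along which the error approaches its upper limit, and it needs no division into monotone and nonmonotone cases.

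**Keywords.** Subgradient extragradient method; Pseudomonotone bifunction; Cyclic control; Strong convergence; Counterexample.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $\operatorname{Fix}(S)$ is the set of fixed points of $S:\mathcal H\to\mathcal H$. We call $S$ nonexpansive if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y$, and quasi-nonexpansive if $\operatorname{Fix}(S)\neq\emptyset$ and this inequality holds whenever $y\in\operatorname{Fix}(S)$. The mapping $I-S$ is demiclosed at zero if $x_k\rightharpoonup x$ and $x_k-Sx_k\to0$ imply $Sx=x$. The equilibrium problem for a bifunction $\Theta$ asks for a point of
$$\operatorname{EP}(\Theta)=\{x\in C:\Theta(x,y)\ge0,\ \forall y\in C\}.$$
The choice $\Theta(x,y)=\langle Ax,y-x\rangle$ gives the variational inequality problem (VIP).

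Korpelevich's extragradient method [1] for the VIP projects twice onto $C$ in each iteration. Censor, Gibali and Reich [2] showed that a half-space containing $C$ suffices for the second projection, and Dadashi, Iyiola and Shehu [3] studied a version for equilibrium problems. Ceng [4] combined that version with inertia, viscosity approximation [5] and hybrid steepest descent [6]. His two algorithms seek an equilibrium point that is fixed by one quasi-nonexpansive mapping and by $N$ nonexpansive mappings, the latter being used cyclically.

The proof in [4] combines Xu's lemma (see [7]) with Maingé's lemma [8], and distinguishes whether or not the error is eventually monotone. The lemma of Saejung and Yotkaew [9] absorbs this distinction into a test on subsequences along which the error asymptotically does not decrease. Sulaver [10, Lemma 2.2] recently gave another subsequence test with a short proof. These tests control the residuals at the selected indices only, whereas a cyclic method needs $N$ consecutive indices. Blocks of consecutive residuals appear in the theory of hybrid steepest descent; see Cegielski and Zalas [11], Gibali, Reich and Zalas [12, Theorem 2.17], and the related work of Hirstoaga [13]. The theorem in [12] assumes that small residuals force a small distance to the constraint set, which is stronger than demiclosedness.

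In this paper, we test only those subsequences along which the error tends to its upper limit. Such a subsequence keeps this property when its indices are shifted back by one. Thus a single descent inequality makes the residuals vanish on blocks of any fixed length. This replaces the case distinction and the separate residual estimates of [4], and it treats both algorithms at once. The proof uses only textbook Hilbert space theory and one elementary lemma, proved below.

The statements in [4] need a correction. Their proofs rely on a positive lower bound for the step-sizes, which the printed update formula does not provide. In fact, **Theorems 3.1 and 3.2 of [4] are false as printed** (Example 3.1). We prove their full conclusions under the step-size properties used in [4]. We also prove them for arbitrary step-sizes in a suitable interval, provided that the Lipschitz-type condition holds on $\mathcal H$. Example 3.2 shows that $\mathcal H$ cannot be replaced by $C$ in this second statement.

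## 2. PRELIMINARIES

The algorithms evaluate $\Theta$ outside $C$, so we take $\Theta:\mathcal H\times\mathcal H\to\mathbb R$. We impose the following conditions:

- (A1) for $x,y\in C$, one has $\Theta(x,x)=0$, and $\Theta(x,y)\ge0$ implies $\Theta(y,x)\le0$;
- (A2) for each $x\in\mathcal H$, the function $\Theta(x,\cdot)$ is convex and has a subgradient at every point of $\mathcal H$;
- (A3) for each $y\in C$, the function $\Theta(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$.

Condition (A3) is weaker than the joint weak continuity assumed in [4]. Given $c_1,c_2>0$, put
$$D(x,y,z)=\Theta(x,z)-\Theta(x,y)-c_1\|x-y\|^2-c_2\|y-z\|^2 .$$
We say that $\Theta$ is of *Lipschitz type on a set $K$* if $\Theta(y,z)\ge D(x,y,z)$ for all $x,y,z\in K$. In [4], this is assumed with $K=C$.

We use two textbook facts; see [14]. First, for weights $t_i\ge0$ with sum $1$ and points $e_i\in\mathcal H$,
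$$\Big\|\sum_i t_ie_i\Big\|^2=\sum_i t_i\|e_i\|^2-\sum_{i<j}t_it_j\|e_i-e_j\|^2. \tag{2.1}$$
Second, let $\varphi:\mathcal H\to\mathbb R$ be convex and everywhere subdifferentiable, hence continuous, and let $K$ be nonempty, closed and convex. Then $\varphi+\frac12\|p-\cdot\|^2$ has a unique minimizer $z$ on $K$, and some $w\in\partial\varphi(z)$ satisfies
$$\langle p-z,y-z\rangle\le\langle w,y-z\rangle\le\varphi(y)-\varphi(z),\quad\forall y\in K. \tag{2.2}$$

The next three facts are also classical, and we include their proofs.

(P1) *If $S$ is nonexpansive, then $I-S$ is demiclosed at zero.* If $x_k\rightharpoonup x$ and $x_k-Sx_k\to0$, then $\|x_k-Sx\|\le\|x_k-x\|+o(1)$. Hence $\|x-Sx\|^2=\lim_k(\|x_k-Sx\|^2-\|x_k-x\|^2)\le0$.

(P2) *If $S$ is quasi-nonexpansive, then $\operatorname{Fix}(S)$ is closed and convex.* It is the intersection over $x\in\mathcal H$ of the sets $\{q:\|Sx-q\|\le\|x-q\|\}$, each of which is a closed half-space or $\mathcal H$.

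(P3) *The set $\operatorname{EP}(\Theta)$ equals the closed convex set $\{x\in C:\Theta(y,x)\le0,\ \forall y\in C\}$.* One inclusion is (A1). Conversely, let $x$ lie in the second set, let $y\in C$, and put $y_t=x+t(y-x)$ for $0<t<1$. Convexity gives $0=\Theta(y_t,y_t)\le t\,\Theta(y_t,y)$, so $\Theta(x,y)\ge0$ by (A3).

For a bounded sequence $\{\Gamma_n\}\subset[0,\infty)$ with $L=\limsup_n\Gamma_n$, call an infinite set $J$ of indices a *peak set* if $\Gamma_{n+1}\to L$ along $J$. The following variant of the lemmas in [7, 9] tests peak sets only. The truncation in its proof is a familiar device, used for instance in [10].

**Lemma 2.1.** *Let $\{\Gamma_n\}\subset[0,\infty)$ be bounded, and suppose that*
$$\Gamma_{n+1}\le(1-s_n)\Gamma_n+s_nb_n$$
*for all large $n$, where $b_n\in\mathbb R$, $s_n\in[0,1]$ and $\sum_n s_n=\infty$. If $\liminf_{n\in J}b_n\le0$ for every peak set $J$, then $\Gamma_n\to0$.*

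*Proof.* Suppose that $L>0$. The set $B=\{n:b_n>L/2\}$ contains no peak set, so there is $\ell\in[L/2,L)$ such that $\Gamma_{n+1}\le\ell$ for all large $n\in B$. For $n\notin B$ we have $b_n\le\ell$. Hence, with $t^+=\max\{t,0\}$,
$$(\Gamma_{n+1}-\ell)^+\le(1-s_n)(\Gamma_n-\ell)^+$$
for all large $n$. Since $\sum_n s_n=\infty$, we get $(\Gamma_n-\ell)^+\to0$, contrary to $\ell<L$. $\square$

## 3. MAIN RESULTS

In addition to (A1)–(A3), we keep the following assumptions of [4].

The mappings $T_1,\dots,T_N$ on $\mathcal H$ are nonexpansive and are extended periodically by $T_{n+N}=T_n$. The mapping $T$ is quasi-nonexpansive, $I-T$ is demiclosed at zero, and
$$\Omega=\operatorname{EP}(\Theta)\cap\operatorname{Fix}(T)\cap\bigcap_{i=1}^N\operatorname{Fix}(T_i)\ne\emptyset .$$

The mapping $F:\mathcal H\to\mathcal H$ is $\kappa$-Lipschitz and $\eta$-strongly monotone, and $0<\nu<2\eta/\kappa^2$. The mapping $f:\mathcal H\to\mathcal H$ is $\zeta$-Lipschitz, where $0\le\zeta<\tau:=1-\sqrt{1-\nu(2\eta-\nu\kappa^2)}$.

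The parameters satisfy $\alpha>0$, $0<\mu<\delta<\min\{1,\frac1{2c_1},\frac1{2c_2}\}$, $\varepsilon_n>0$ and $\beta_n,\gamma_n,\sigma_n\in(0,1)$, together with:

- (i) $\beta_n+\gamma_n\le1$, $\beta_n\to0$ and $\sum_n\beta_n=\infty$;
- (ii) $\{\gamma_n\}$ and $\{\sigma_n\}$ are bounded away from $0$ and $1$;
- (iii) $\varepsilon_n/\beta_n\to0$.

**Algorithm 3.1** ([4], with the step-sizes $\lambda_n>0$ left free). *Initial Step:* Take any $x_0,x_1\in\mathcal H$.

*Iterative Steps:* For $n\ge1$, proceed as follows.

*Step 1.* Take $\alpha_n\in[0,\alpha]$ with $\alpha_n\|x_n-x_{n-1}\|\le\varepsilon_n$, and put $p_n=x_n+\alpha_n(x_n-x_{n-1})$.

*Step 2.* Put $y_n=\operatorname{argmin}\{\lambda_n\Theta(p_n,y)+\frac12\|p_n-y\|^2:y\in C\}$.

*Step 3.* Take a subgradient $w_n$ of $\Theta(p_n,\cdot)$ at $y_n$ such that
$$C\subset C_n:=\{z\in\mathcal H:\langle p_n-\lambda_nw_n-y_n,z-y_n\rangle\le0\},$$
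and put $z_n=\operatorname{argmin}\{\mu\lambda_n\Theta(y_n,y)+\frac12\|p_n-y\|^2:y\in C_n\}$.

*Step 4.* With $u_n=Tz_n$ and $u_n'=T_np_n$, put $v_n=\sigma_np_n+(1-\sigma_n)u_n'$ and
$$x_{n+1}=\beta_nf(z_n)+\gamma_nv_n+\big((1-\gamma_n)I-\beta_n\nu F\big)u_n .$$

Write $D_n=D(p_n,y_n,z_n)$. Our condition on the step-sizes is the following.

**(S)** There is $a>0$ such that $a\le\lambda_n\le\delta$ for all large $n$, and at least one of the following holds:

- (a) $\mu\Theta(y_n,z_n)\ge\lambda_{n+1}D_n$ for all large $n$;
- (b) $\Theta$ is of Lipschitz type on $\mathcal H$.

**Remark 3.1.** (i) The inclusion $C\subset C_n$ expresses the requirement in [4] that $C_n$ support $C$ at $y_n$. A suitable $w_n$ exists by (2.2). When the normal vector vanishes, $C_n=\mathcal H$.

(ii) The update printed in [4] is
$$\lambda_{n+1}=\min\Big\{\delta,\frac{\mu\Theta(y_n,z_n)}{D_n+1}\Big\}. \tag{3.1}$$
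It enters the proofs there only through two assertions: the inequality in (a), and the bounds $\rho\mu<\lambda_n<\delta$ for a fixed $\rho\in(0,1)$. Thus (S) covers every step-size sequence to which those proofs apply. The bounds are inferred from [4, Proposition 2.1]. That proposition says only that *some* suitable number exists, and does not identify it with (3.1).

(iii) Under (b), one may take any constant step-size in $(0,\delta]$. One may also replace the right side of (3.1) by its maximum with $\rho\mu$, taking $\lambda_{n+1}=\delta$ if the denominator vanishes.

**Theorem 3.1.** *Under the standing assumptions and* (S)*, the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the unique $x^*\in\Omega$ satisfying*
$$\langle(\nu F-f)x^*,p-x^*\rangle\ge0,\quad\forall p\in\Omega. \tag{3.2}$$

*Proof.* Put $G=I-\nu F$ and $m=\tau-\zeta\in(0,1]$. Expanding $\|Gx-Gy\|^2$ shows that $G$ is $(1-\tau)$-Lipschitz, so $f+G$ is a contraction. By (P2) and (P3), $\Omega$ is closed and convex. Condition (3.2) says that $x^*=P_\Omega(f+G)x^*$, where $P_\Omega$ is the metric projection, so it has exactly one solution. Set
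$$g=(f-\nu F)x^*,\qquad\Gamma_n=\|x_n-x^*\|^2 .$$
All estimates below are for large $n$.

*Step 1.* We show that, for some $c>0$ and all $y\in C$,
$$\|z_n-y\|^2+c\big(\|p_n-y_n\|^2+\|p_n-z_n\|^2\big)\le\|p_n-y\|^2+2\mu\lambda_n\Theta(y_n,y). \tag{3.3}$$
This is the extragradient estimate of [3, 4], with the test point $y$ left free so that it can be used twice.

We may assume that $a\le\mu$. Let $\theta_n=\lambda_{n+1}$ if (a) holds, and $\theta_n=\mu$ otherwise. Then $\theta_n\in[a,\delta]$ and $\mu\Theta(y_n,z_n)\ge\theta_nD_n$. Since $y\in C_n$, (2.2) gives
$$\|z_n-y\|^2+\|p_n-z_n\|^2-\|p_n-y\|^2=2\langle p_n-z_n,y-z_n\rangle\le2\mu\lambda_n\Theta(y_n,y)-2\theta_n\lambda_nD_n .$$
Since $z_n\in C_n$ and $w_n$ is a subgradient,
$$\langle p_n-y_n,z_n-y_n\rangle\le\lambda_n\langle w_n,z_n-y_n\rangle\le\lambda_n\big(\Theta(p_n,z_n)-\Theta(p_n,y_n)\big).$$
Twice the left side equals $\|p_n-y_n\|^2+\|z_n-y_n\|^2-\|p_n-z_n\|^2$. As $2\lambda_nc_2\le1$, it follows that
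$$2\lambda_nD_n\ge(1-2\delta c_1)\|p_n-y_n\|^2-\|p_n-z_n\|^2 .$$
Substitution gives (3.3) with $c=\min\{1-\delta,\,a(1-2\delta c_1)\}$.

*Step 2.* We show that $\{x_n\}$ is bounded and that
$$\Gamma_{n+1}\le(1-m\beta_n)\Gamma_n+m\beta_nb_n,\qquad b_n=\tfrac2m\langle g,x_{n+1}-x^*\rangle+o(1). \tag{3.4}$$

By (A1), $\Theta(y_n,x^*)\le0$. So (3.3) shows that $z_n$, and hence each of $u_n,u_n',v_n$, lies within distance $\|p_n-x^*\|\le\|x_n-x^*\|+\varepsilon_n$ of $x^*$. Taking norms in the identity
$$x_{n+1}-x^*-\beta_ng=\gamma_n(v_n-x^*)+(1-\gamma_n-\beta_n)(u_n-x^*)+\beta_n\big(f(z_n)-f(x^*)+Gu_n-Gx^*\big),$$
we obtain
$$\|x_{n+1}-x^*-\beta_ng\|\le(1-m\beta_n)\big(\|x_n-x^*\|+\varepsilon_n\big). \tag{3.5}$$
Once $\varepsilon_n\le\beta_n$, this gives $\|x_{n+1}-x^*\|\le\max\{\|x_n-x^*\|,(\|g\|+1)/m\}$. Thus $\{x_n\}$, $\{p_n\}$, $\{z_n\}$ and $\{u_n\}$ are bounded. Squaring (3.5) and using $\varepsilon_n=o(\beta_n)$ gives (3.4).

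*Step 3.* Put
$$r_n=\|p_n-y_n\|^2+\|p_n-z_n\|^2+\|p_n-Tz_n\|^2+\|p_n-T_np_n\|^2 .$$
We show that $r_{n-j}\to0$ along every peak set $J$, for each fixed $j\ge0$.

The point $q_n=\gamma_nv_n+(1-\gamma_n)u_n$ is a convex combination of $p_n$, $Tz_n$ and $T_np_n$. By (ii), all three weights are at least some $\omega>0$. Apply (2.1), the bounds $\|T_np_n-x^*\|\le\|p_n-x^*\|$ and $\|Tz_n-x^*\|\le\|z_n-x^*\|$, and (3.3) with $y=x^*$. With $c'=\min\{\omega^2,\omega c\}$, they give
$$\|q_n-x^*\|^2+c'r_n\le\|p_n-x^*\|^2 .$$
Also $\|q_n-p_n\|\le\sqrt{r_n}$. Since $p_n-x_n\to0$ and $x_{n+1}-q_n=\beta_n(f(z_n)-\nu Fu_n)\to0$, we conclude that
$$\Gamma_{n+1}+c'r_n\le\Gamma_n+o(1),\qquad\|x_{n+1}-x_n\|\le\sqrt{r_n}+o(1). \tag{3.6}$$
Along $J$, the term $\Gamma_{n+1}$ tends to $L=\limsup_n\Gamma_n$. The first inequality therefore forces both $r_n\to0$ and $\Gamma_n\to L$ along $J$. The second limit says that $J-1$ is again a peak set, and the claim follows by induction on $j$.

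*Step 4.* We show that $x_n\to x^*$.

Let $J$ be a peak set. After passing to an infinite subset, we have $x_{n+1}\rightharpoonup\tilde x$ along $J$ for some $\tilde x$. By Step 3 and (3.6), the points $y_n$, $z_n$ and $p_n,p_{n-1},\dots,p_{n-N+1}$ also converge weakly to $\tilde x$ along $J$.

Since $z_n-Tz_n\to0$ along $J$, we have $T\tilde x=\tilde x$. For $1\le i\le N$, choose $k(n)\in\{n-N+1,\dots,n\}$ with $T_{k(n)}=T_i$. Then $\|p_{k(n)}-T_ip_{k(n)}\|^2\le r_{k(n)}\to0$ along $J$, so $T_i\tilde x=\tilde x$ by (P1). Finally, $\tilde x\in C$ because $y_n\in C$. For each $y\in C$, (A3), (3.3) and $\lambda_n\ge a$ give
$$\Theta(\tilde x,y)\ge\limsup_{n\in J}\Theta(y_n,y)\ge\lim_{n\in J}\frac{\|z_n-y\|^2-\|p_n-y\|^2}{2\mu\lambda_n}=0 .$$
Thus $\tilde x\in\Omega$, and (3.2) yields $b_n\to\frac2m\langle g,\tilde x-x^*\rangle\le0$ along $J$. Lemma 2.1, applied to (3.4), gives $\Gamma_n\to0$. $\square$

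The second algorithm of [4] interchanges the two fixed point steps.

**Algorithm 3.2.** Proceed as in Algorithm 3.1, but take $u_n=T_np_n$ and $u_n'=Tz_n$ in its Step 4.

**Theorem 3.2.** *Under the standing assumptions and* (S)*, the sequence $\{x_n\}$ of Algorithm 3.2 converges strongly to the unique solution $x^*\in\Omega$ of* (3.2).

*Proof.* The proof of Theorem 3.1 uses only that $u_n$ and $u_n'$ are the points $Tz_n$ and $T_np_n$ in some order. $\square$

We close by showing why the correction is needed. In both examples we take
$$\mathcal H=\mathbb R,\quad T=T_i=F=I,\quad\nu=1,\quad f\equiv1,\quad c_1=c_2=\mu=\tfrac12,\quad\delta=\tfrac34,\quad\alpha_n=0,\quad x_0=x_1=1,$$
with any sequences satisfying (i)–(iii). Then $\zeta=0<\tau=1$ and $p_n=x_n$. In either algorithm, $x_{n+1}$ is a convex combination of $1$, $x_n$ and $z_n$.

**Example 3.1** (The theorems fail with the update (3.1)). Let $C=[0,\infty)$, $\Theta(x,y)=y-x$ and $\lambda_1=\frac12$. All hypotheses of [4] hold, $\Theta$ is even of Lipschitz type on $\mathbb R$, and $\Omega=\{0\}$. We claim that
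$$0<\lambda_n\le2\cdot4^{-n},\qquad1-\tfrac12\sum_{k<n}\lambda_k\le x_n\le1 .$$
This is true for $n=1$. If it is true up to $n$, then $x_n\ge\frac23>\lambda_n$. Hence $y_n=x_n-\lambda_n$, $w_n=1$, $C_n=\mathbb R$ and $z_n=x_n-\frac12\lambda_n$, so that
$$\Theta(y_n,z_n)=\tfrac12\lambda_n,\qquad D_n=\tfrac12\lambda_n-\tfrac58\lambda_n^2\ge0 .$$
Now (3.1) gives $0<\lambda_{n+1}\le\lambda_n/4$, while $x_n-\frac12\lambda_n\le x_{n+1}\le1$. This proves the claim. In particular, $x_n\ge\frac23$ for all $n$, and neither algorithm converges to a point of $\Omega$.

**Example 3.2** (In (b), $\mathcal H$ cannot be replaced by $C$). Fix $a\in(0,\delta]$ and any step-sizes $\lambda_n\in[a,\delta]$. Let $C=(-\infty,0]$ and $\Theta(x,y)=a^{-1}x^+(y-x)$. This bifunction is continuous, is affine in $y$, and vanishes for $x\in C$. So it satisfies (A1)–(A3), it is of Lipschitz type on $C$, and $\Omega=C$. If $x_n=1$, then $y_n=1-\lambda_n/a\le0$, $C_n=\mathbb R$ and $\Theta(y_n,\cdot)=0$. Hence $z_n=1$ and $x_{n+1}=1$. Both algorithms therefore remain at the point $1\notin\Omega$.
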